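# Partial Matrix Completion Against an Adversarial Majority in Nearly-PCA Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** List-decodable learning asks what can be recovered when only an $\alpha$ fraction of a dataset is trustworthy. We study this question for noisy low-rank matrix completion. An unknown set of $m=\alpha n$ honest rows of an $n\times d$ matrix has rank at most $r$. These rows are perturbed by independent noise vectors of covariance at most $\sigma^2\mathbf I$, and each of their entries is revealed with probability $p$. An adversary who sees the result supplies all other rows.

For $pm=\widetilde\Omega(r/\alpha)$, we give an algorithm which recovers $99\%$ of the honest rows, outside $\widetilde O(\frac{r}{\alpha p})$ columns, with total squared error $\widetilde O(\frac{\sigma^2r(m+d)}{\alpha p})$. On $n_{\rm obs}$ observed entries it takes time $\widetilde O((n_{\rm obs}+pnd)\frac r\alpha)$, essentially the cost of one rank-$\frac r\alpha$ PCA. It needs no incoherence. It is given $r,\alpha,p,\sigma$ and a bound $B$ on the Frobenius norm of the honest matrix, and $\widetilde O$ hides powers of $\log(ndB/\sigma)$. For $\alpha\le\frac12$ and $m$ at least a constant times $r/\alpha$, we show that the sampling condition is necessary and, when $m\le d$, that the error is minimax optimal, both up to logarithmic factors.

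## 1 Introduction

Most of robust statistics assumes that outliers are a minority. Charikar, Steinhardt and Valiant [CSV17] showed that efficient estimation remains possible when only a small fraction $\alpha$ of the data is genuine. For the mean of a distribution with covariance at most $\sigma^2\mathbf I$, Diakonikolas, Kane, Kongsgaard, Li and Tian [DKKLT20] obtained squared error $\widetilde O(\sigma^2/\alpha)$ in the time needed for a rank-$\frac1\alpha$ PCA. That is roughly what spectral methods pay on a mixture of $\frac1\alpha$ honest populations.

A standard motivation for this regime is crowdsourcing, where fake accounts can outnumber real ones. Rating data, however, differs from the mean estimation model in two ways. Each user reports on few items, and honest users have different tastes. The usual model for both features is low-rank matrix completion. Its known robustness guarantees are much weaker: for exact recovery, the tolerated fraction of fake users tends to zero with the sampling rate [CXCS16]. This leads to the following question.

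*Can we complete and denoise a rank-$r$ matrix hidden among an adversarial majority with the samples, error and runtime of an uncorrupted problem of rank $r/\alpha$?*

Some exceptions must be allowed even without an adversary, since a matrix with one nonzero row or column has rank one. Following Kelner, Li, Liu, Sidford and Tian [KLLST23], we ask for *partial* completion, meaning accuracy outside a few rows and columns.

### 1.1 Our results

We answer the question positively for partial completion, up to logarithmic factors.

**Theorem 1** (informal, cf. Theorem 3 and Corollary 1). *Suppose $m=\alpha n$ unknown rows form a matrix $\mathbf M$ of rank at most $r$ with $\|\mathbf M\|_F\le B$. They are perturbed by independent mean-zero noise vectors of covariance at most $\sigma^2\mathbf I$, where $0<\sigma\le B$, and each entry is then revealed independently with probability $p=\widetilde\Omega(\frac r{\alpha m})$. The positions and values observed in all other rows are chosen afterwards by an adversary.*

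*Given $r,\alpha,p,\sigma,B$, our algorithm outputs a factored matrix $\widehat{\mathbf M}$ of rank $\widetilde O(r/\alpha)$. With high probability there are a set $I$ of $99\%$ of the honest rows and a set $J$ of all but $\widetilde O(\frac r{\alpha p})$ columns with*
$$\big\|(\widehat{\mathbf M}-\mathbf M)_{I,J}\big\|_F^2=\widetilde O\Big(\frac r\alpha\cdot\frac{\sigma^2(m+d)}p\Big).$$
*The runtime is $\widetilde O((n_{\rm obs}+pnd)\frac r\alpha)$, where $n_{\rm obs}$ is the number of observed entries.*

Throughout, $\widetilde O$ hides powers of the logarithms of the dimensions, the inverse failure probability, and the ratio of $B$ to the noise level or target accuracy. The algorithm need not identify $I$ and $J$. It outputs one matrix rather than a list, because each row's own observations select its estimate. We note several consequences.

- **Error below the noise level.** The error per entry is $o(\sigma^2)$ once the number of honest observations exceeds $\frac r\alpha(m+d)$ by a large polylogarithmic factor. Without noise, $\sigma$ may be taken arbitrarily small at polylogarithmic cost.
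- **All columns.** If $p=1$, or if the entries of $\mathbf M$ are $O(\sigma)$, simple postprocessing extends the bound to every column.
- **List-decodable mean estimation.** Let all rows of $\mathbf M$ be equal and let $m\ge d$. Then $\widetilde O(1/\alpha)$ random rows of $\widehat{\mathbf M}$ form a list with squared error $\widetilde O(\frac{\sigma^2}{\alpha p})$ on $J$. At $p=1$ this recovers the error and runtime of [DKKLT20] up to logarithmic factors.
- **No adversary.** For $\alpha=1$ and $n\ge d$, we complete $99\%$ of the rows and columns from $\widetilde O(nr)$ samples in time $\widetilde O(nr^2)$. This removes the $n^{o(1)}$ factors in the partial completion bounds of [KLLST23].

Our second result shows that the factor $\frac1\alpha$ is needed.

**Theorem 2** (informal, cf. Theorem 4). *Let $\alpha\le\frac12$ and let $m$ be at least a large constant times $r/\alpha$. Consider any estimator, judged on its best $99\%$ of honest rows and best $\frac{15}{16}$ of columns. If $pm$ is below a small constant times $r/\alpha$, it can be forced to have constant relative error even without noise. For every $p$, under Gaussian noise it can be forced to have squared error $\Omega(\frac r\alpha\cdot\frac{\sigma^2d}p)$. Both events have constant probability.*

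For square matrices in this range, the threshold is therefore $\widetilde\Theta(r/\alpha^2)$ observations per honest row. The formal theorems also match in their dependence on the fraction of honest rows given up. We do not claim that the error is optimal for $m\gg d$, or that the number of exceptional columns is optimal. We have not optimized constants or logarithms.

### 1.2 Related work

Following [CSV17], fast algorithms for list-decodable mean estimation were given in [CMY20, DKKLT20, DKKLT22]. List-decodable subspace recovery was studied in [RY20, BK21], using sum-of-squares programs and distributional assumptions. All of these observe whole samples. Adversarial majorities with sparse observations appear in crowdsourcing [SVC16, MV18], where the honest raters approximately share one ground truth.

The closest model to ours is that of Chen, Xu, Caramanis and Sanghavi [CXCS16]. For incoherent square matrices, their convex program tolerates a fraction $\widetilde O(p/r^{3/2})$ of fake users, whose data must be independent of the honest sampling pattern. They also show that exact recovery of the whole subspace is impossible at a fraction of order $p/r$. Klopp, Lounici and Tsybakov [KLT17] treat noisy bounded matrices, with an error that grows with the corrupted fraction. Recent sharp sampling results such as [YCT+26] concern uncorrupted incoherent matrices.

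The closest guarantee to ours is that of [KLLST23], which has no adversarial rows and recovers the matrix up to the Frobenius norm of the noise. From that work we take the form of the guarantee and the idea of discarding a few rows and columns as the error shrinks.

### 1.3 Technical overview

In this overview the fraction of lost rows is constant, $k\approx r/\alpha$, and we ignore logarithms.

**A subspace in place of a list.** The SIFT algorithm of [DKKLT20] finds one subspace of dimension $O(1/\alpha)$ outside of which the mean is known. This idea suits iteration, since dimensions add across rounds whereas list sizes multiply. We grow a single dictionary of vectors shared by all rows. Each phase adds about $k$ vectors and decreases the honest error by a constant factor.

**Budgeted pursuit.** A phase repeatedly finds a spread-out vector correlated with the observed residuals and lets each row take a step along it, as in greedy low-rank fitting [SGS11]. Each row is charged for its progress and retired when it exceeds a budget that few honest rows can reach. The adversary has $\frac1\alpha$ times the honest budget, so it increases the number of vectors by only that factor. The phase ends with a residual of small operator norm. To find the vectors quickly, we use a Schatten norm potential in the style of [DKKLT22].

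**Paying only for the unknown directions.** The honest error has rank about $k$. A direct conversion from operator norm to Frobenius norm would require $k/\alpha$ new vectors in the next phase, and the rank would grow exponentially. However, only $r$ of the error's dimensions lie outside the dictionary. We first flatten the dictionary by deleting columns of high leverage, as in [DV04]. We then prove a relative form of the reweighting theorem of [CLM+15]: adding $r$ arbitrary directions to a flat subspace spoils only about $r/p$ columns, whatever the dimension of that subspace. It follows that either the error is already small or one gradient step inside the dictionary decreases it.

**Adaptivity.** The adversary sees the sampling pattern, so splitting samples does not make the dictionary independent of it. We instead show that, for *every* flat subspace at once, all but a few honest rows sample that subspace well. The proof uses nets at many scales and is related to the max-norm bounds of [SST10, FS11]. It also shows that the dictionary cannot fit much of the noise.

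## 2 Preliminaries

### 2.1 Notation

Vector norms are Euclidean. For $x\in\mathbb R^d$ and $A\subseteq[d]$, the vector $x_A$ agrees with $x$ on $A$ and is zero elsewhere. Row $i$ of $\mathbf M$ is $\mathbf M_i$.

For a subspace $V$, let $V_A=\{x_A:x\in V\}$ and let $\mathbf P_V$ be the orthogonal projection onto $V$. The *leverage* of column $j$ is $\ell_j(V)=\|\mathbf P_Ve_j\|^2$. It is the least number with $x_j^2\le\ell_j(V)\|x\|^2$ for all $x\in V$. We call $V$ *$u$-flat* if all its leverages are at most $u$.

Runtimes count exact real arithmetic operations, including rounding and Gaussian sampling.

### 2.2 Useful facts

**Fact 1.** *A centered Gaussian vector $x\not\equiv0$ satisfies $\Pr[\|x\|^2\le t\,\mathbb E\|x\|^2]\le\sqrt{et}$.*

Indeed, if $\mathbb E\|x\|^2=1$ then $\mathbb E e^{-\|x\|^2/2t}\le(1+1/t)^{-1/2}$, and Markov's inequality applies.

**Fact 2.** *For $\mathbf K\succeq0$, a projection $\mathbf P$ and an integer $a\ge1$, we have $\operatorname{Tr}(\mathbf{PKP})^a\le\operatorname{Tr}(\mathbf P\mathbf K^a)$.*

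This follows by applying Jensen's inequality to each eigenvector of $\mathbf{PKP}$ in the range of $\mathbf P$.

**Fact 3** (matrix Chernoff, [Tro12]). *Let $\mathbf K$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. For $t\ge6\|\mathbb E\mathbf K\|_{\rm op}$, we have $\Pr[\|\mathbf K\|_{\rm op}\ge t]\le d\,2^{-t/b}$.*

### 2.3 Matrix completion with an adversarial majority

Fix an unknown set $S\subseteq[n]$ of size $m=\alpha n$, where $\alpha\in(0,1]$. For each $i\in S$, the set $\Omega_i\subseteq[d]$ contains each column independently with probability $p$. The input lists, for every $i\in[n]$, a set $\Omega_i$ and a vector $X_i$ supported on it. We write $n_{\rm obs}=\sum_i|\Omega_i|$.

The algorithm is given $\alpha,p,r$, numbers $\gamma,\delta\in(0,\frac12)$, and numbers $0<\epsilon\le B$. Let
$$k=\frac r{\alpha\gamma},\qquad\text{and fix any }L\ge100\log\frac{2ndB}{\epsilon\delta}.$$
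For a sufficiently large universal constant $C$, we require
$$p\ge\frac{CL^9k}{\gamma m}.\tag{1}$$

**Assumption 1.** *There are a set $S_0\subseteq S$ with $|S_0|\ge(1-\gamma)m$ and a matrix $\mathbf M\in\mathbb R^{S\times d}$ of rank at most $r$ with $\|\mathbf M\|_F\le B$, such that each $i\in S_0$ is listed with its sampled set $\Omega_i$ and*
$$X_i=(\mathbf M_i)_{\Omega_i}+\mathbf G_i+\mathbf N_i.$$
*Here $\mathbf G,\mathbf N\in\mathbb R^{S_0\times d}$ have their $i$-th rows supported on $\Omega_i$, and*
$$\frac{CL^4\sqrt k}{p}\|\mathbf G\|_{\rm op}+\frac C{\sqrt p}\|\mathbf N\|_F\le\epsilon.$$

Rows outside $S_0$, including their sets $\Omega_i$, are arbitrary. These rows, and also $S_0,\mathbf M,\mathbf G,\mathbf N$, may depend on the sampled sets. They may not depend on the algorithm's randomness.

**Parameters.** Let $\Delta_t=(1-10^{-5})^tB$, and let $T$ be the first index with $\Delta_T\le\epsilon\sqrt p/10$. Since $p\ge1/n$, we have $T=O(L)$. With $c=1200^{-4}$ and a large universal constant $C_1$, set
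$$R=\lceil C_1L^3\rceil,\quad u=\frac pR,\quad\eta=\frac\gamma{8T},\quad h=\frac{\eta m}R,\quad\rho=r+\Big\lceil\frac{10^7\,TRr}{c\,\eta\alpha}\Big\rceil=O(L^5k).$$
If $C$ is large enough in terms of $C_1$, then (1) and Assumption 1 give
$$\frac\rho u\le\eta m,\qquad\nu:=22\sqrt{\frac\rho u}\,\|\mathbf G\|_{\rm op}+\|\mathbf N\|_F\le10^{-8}\epsilon\sqrt p.\tag{2}$$

## 3 Subspaces chosen by the adversary

The only property of the sampled sets that we use is the following. It is proved in Section 6.

**Proposition 1.** *With probability at least $1-\frac\delta2$, the following holds for every $s$ and every $\mathbf Q\in\mathbb R^{d\times s}$ with $\|\mathbf Q\|_{\rm op}\le1$ whose rows have squared norm at most $u$.*

*(a) All but $s/u$ rows $i\in S$ satisfy $\|(\mathbf Qz)_{\Omega_i}\|^2\le100p\|z\|^2$ for every $z$.*

*(b) If $\mathbf Q$ has orthonormal columns, all but $s/u$ rows $i\in S$ satisfy $\|(\mathbf Qz)_{\Omega_i}\|^2\ge\frac p{100}\|z\|^2$ for every $z$.*

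We condition on this event through Section 5. To apply it to subspaces that are not flat, we reweight columns. The case $V=\{0\}$ of the next lemma follows from Theorem 2 of [CLM+15].

**Lemma 1.** *Let $V\subseteq W\subseteq\mathbb R^d$ be subspaces and let $A\subseteq[d]$. Suppose that*
$$\dim W\le\dim V+s,\qquad\sum_{j\notin A}\ell_j(V)\le s,\qquad\ell_j(V)\le\frac u2\ \text{ for all }j\in A.\tag{3}$$
*Then there are a set $H\subseteq A$ with $|H|\le4s/u$ and a diagonal matrix $0\preceq\mathbf D\preceq\mathbf I$, equal to $0$ off $A$ and to $1$ on $A\setminus H$, such that $\mathbf DW$ is $u$-flat and*
$$\|(\mathbf I-\mathbf P_V)\mathbf P_{\mathbf DW}\|_F^2\le4s.$$

*Proof.* Let $q_j$ be the rows of an orthonormal basis matrix of $W$. For $\zeta>0$, minimize over $\omega\in(0,1]^A$ the function
$$\log\det\mathbf K-u\sum_{j\in A}\log\omega_j,\qquad\text{where }\mathbf K=\zeta\mathbf I+\sum_{j\in A}\omega_jq_jq_j^\top.$$
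A minimizer exists because the function diverges as any $\omega_j\to0$. At the minimizer put $\tau_j=\omega_jq_j^\top\mathbf K^{-1}q_j$ and $H=\{j\in A:\omega_j<1\}$. First-order optimality gives $\tau_j\le u$, with equality on $H$.

Since $\mathbf K\preceq(1+\zeta)\mathbf I$, every $j\in A\setminus H$ has $\tau_j\ge\ell_j(W)/(1+\zeta)\ge\ell_j(V)/(1+\zeta)$. The $\tau_j$ sum to at most $\dim W$, so
$$u|H|+\frac{\dim V-s-u|H|/2}{1+\zeta}\le\dim V+s.$$
Let $\zeta\to0$ along a sequence on which $H$ is constant and $\omega$ converges. The display gives $|H|\le4s/u$. Let $\mathbf D$ have the limiting values $\sqrt{\omega_j}$ on $A$. The inequality $\tau_j\le u$ is equivalent to $\omega_jq_jq_j^\top\preceq u\mathbf K$. This passes to the limit, where it says that $\mathbf DW$ is $u$-flat.

Finally, let $\mathbf Q$ be an orthonormal basis matrix of $V$ and let $\mathbf P=\mathbf P_{\mathbf DW}$. The columns of $\mathbf{DQ}$ lie in $\mathbf DW$, so
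$$\|(\mathbf I-\mathbf P)\mathbf Q\|_F^2\le\|(\mathbf I-\mathbf D)\mathbf Q\|_F^2\le s+\frac{u|H|}2\le3s.$$
Therefore $\|(\mathbf I-\mathbf P_V)\mathbf P\|_F^2=\dim\mathbf DW-\dim V+\|(\mathbf I-\mathbf P)\mathbf Q\|_F^2\le4s$. ∎

The next lemma bounds how much of a residual can be fitted by $W$, when each row chooses its own coefficients.

**Lemma 2.** *Suppose (3) holds and $\dim W\le\rho$. Let $H$ be as in Lemma 1, and let $\boldsymbol\Pi_i$ project onto $W_{\Omega_i\cap A}$. After excluding at most $\eta m$ rows of $S$, the following hold.*

*(a) For every remaining row $i$ and every $x\in W$, we have $p\|x_{A\setminus H}\|^2\le100\|x_{\Omega_i\cap A}\|^2$.*

*(b) For every set $I$ of remaining rows and every matrix $\mathbf Y$ whose rows $y_i$, $i\in I$, are supported on $\Omega_i\cap A$,*
$$\Big(\sum_{i\in I}\|\boldsymbol\Pi_iy_i\|^2\Big)^{1/2}\le\frac{10}{\sqrt p}\|\mathbf Y\mathbf P_V\|_F+22\sqrt{\frac su}\,\|\mathbf Y\|_{\rm op}.$$

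*Proof.* Apply Proposition 1(b) to $\mathbf DW$, excluding at most $\rho/u\le\eta m$ rows. For every remaining row and every $x\in W$,
$$p\|x_{A\setminus H}\|^2\le p\|\mathbf Dx\|^2\le100\|(\mathbf Dx)_{\Omega_i}\|^2\le100\|x_{\Omega_i\cap A}\|^2.$$
This proves (a). With $\mathbf P=\mathbf P_{\mathbf DW}$, it also gives
$$\langle y_i,x\rangle=\langle\mathbf Py_i,\mathbf Dx\rangle+\langle(y_i)_H,(\mathbf I-\mathbf D)x\rangle\le\Big(\frac{10}{\sqrt p}\|\mathbf Py_i\|+\|(y_i)_H\|\Big)\|x_{\Omega_i\cap A}\|.$$
So the expression in parentheses bounds $\|\boldsymbol\Pi_iy_i\|$, and the left side of (b) is at most $\frac{10}{\sqrt p}\|\mathbf{YP}\|_F+\sqrt{|H|}\,\|\mathbf Y\|_{\rm op}$. Lemma 1 gives $\|\mathbf{YP}\|_F\le\|\mathbf Y\mathbf P_V\|_F+2\sqrt s\,\|\mathbf Y\|_{\rm op}$ and $\sqrt{|H|}\le2\sqrt{s/u}$. The claim follows since $u\le p$. ∎

## 4 Decreasing the error: $\mathsf{ShrinkError}$

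### 4.1 Analysis of $\mathsf{FindOrTrim}$

Our first subroutine either finds a spread-out vector correlated with many rows, or trims a few rows and columns to make the operator norm small.

> **Algorithm 1:** $\mathsf{FindOrTrim}(\mathbf Y,\theta)$
>
> Let $q=\lceil\log_2n\rceil$. On a copy of $\mathbf Y\in\mathbb R^{n\times d}$, repeat the following $R$ times, stopping early if $\mathbf Y=0$.
>
> 1. Draw $g\sim\mathcal N(0,\mathbf I_n)$. Set $x=(\mathbf Y\mathbf Y^\top)^qg$ and $z=\mathbf Y^\top x$, and let $\hat x,\hat z$ be their unit normalizations.
> 2. Call row $i$ *heavy* if $\hat x_i^2>1/h$, and column $j$ *heavy* if $\hat z_j^2>u$.
> 3. Form $v$ from $\hat z$ by zeroing heavy coordinates and rounding the others toward zero to multiples of $\frac1{600d}$.
> 4. If $\sum_i\min\{(\mathbf Yv)_i^2,\theta/h\}\ge c\theta$, return $v$.
> 5. Otherwise *trim* the heavy rows and columns, by setting them to zero.
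>
> Return the sets of trimmed rows and columns.

**Proposition 2.** *Suppose $\|\mathbf Y\|_{\rm op}^2\le e^L\theta$. Algorithm 1 runs in time $\widetilde O(\operatorname{nnz}(\mathbf Y)+n+d)$ and returns one of the following.*

- *A vector $v$, supported on nonzero columns of $\mathbf Y$, with $\|v\|\le1$ and $\|v\|_\infty^2\le u$, which passes the test in Line 4 for the original matrix.*
- *At most $\eta m$ rows and $R/u$ columns.*

*The probability that it returns sets whose removal leaves squared operator norm above $\theta$ is at most $e^{-L}$.*

*Proof.* There are $O(Rq)$ matrix-vector products. Each iteration trims at most $h$ rows and $1/u$ columns. A returned $v$ vanishes on trimmed columns, so restoring the trimmed entries only adds nonnegative terms in Line 4. It remains to bound the failure probability.

Consider an iteration with $\lambda:=\|\mathbf Y\|_{\rm op}>\sqrt\theta$, and define
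$$\phi_1=\mathbb E\|x\|^2=\operatorname{Tr}(\mathbf Y\mathbf Y^\top)^{2q},\qquad\phi_2=\mathbb E\|z\|^2=\operatorname{Tr}(\mathbf Y^\top\mathbf Y)^{2q+1}.$$
Trimming increases no singular value, so it increases neither quantity. The power mean inequality gives $\phi_2/\phi_1\ge(\phi_1/n)^{1/2q}\ge\lambda^2/2$.

Call the iteration *typical* if
$$\frac{\phi_1}{1000}\le\|x\|^2\le10\phi_1,\qquad\|z\|^2\ge\frac{\phi_2}{1000},\qquad x_i^2\le L\,\mathbb Ex_i^2,\quad z_j^2\le L\,\mathbb Ez_j^2\quad\text{for all }i,j.$$
By Fact 1, Markov's inequality and Gaussian tail bounds, this has conditional probability at least $\frac12$. Put $a=\frac1{600}$. A typical iteration has $\hat x^\top\mathbf Y\hat z=\|z\|/\|x\|\ge4a\lambda$, and falls into one of two cases.

*Case 1: the heavy part of $\hat x$ or of $\hat z$ has norm at least $a$.* For $\hat x$, the sum of $\mathbb Ex_i^2=[(\mathbf Y\mathbf Y^\top)^{2q}]_{ii}$ over heavy rows is then at least $a^2\phi_1/(1000L)$. By Fact 2, trimming multiplies $\phi_1$ by at most $1-\Omega(1/L)$. The same argument applies to $\hat z$ and $\phi_2$.

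*Case 2: both heavy parts have norm below $a$.* Let $\bar x$ be $\hat x$ with its heavy coordinates zeroed, and let $f=\mathbf Yv$, so that $\|f\|\le\lambda$. Since $\|\hat x-\bar x\|\le a$ and $\|\hat z-v\|\le2a$, we have $\langle\bar x,f\rangle\ge a\lambda$.

Set $b=2\lambda/(a\sqrt h)$. Coordinates with $|f_i|>b$ contribute at most $\|\bar x\|_\infty\|f\|^2/b\le a\lambda/2$ to this inner product. By Cauchy–Schwarz, the other coordinates satisfy $\sum f_i^2\ge a^2\lambda^2/4$. Since $\theta/h\le b^2$,
$$\sum_i\min\Big\{f_i^2,\frac\theta h\Big\}\ge\frac\theta{hb^2}\cdot\frac{a^2\lambda^2}4=\frac{a^4\theta}{16}=c\theta,$$
and the algorithm returns $v$.

Initially $\phi_1\phi_2\le n^2(e^L\theta)^{4q+1}$, and $\phi_1\phi_2>\theta^{4q+1}$ as long as $\lambda^2>\theta$. So a failing run has only $O(L^3)$ typical iterations, which is at most $R/4$ for large $C_1$. By comparison with a binomial distribution, this has probability at most $e^{-R/8}\le e^{-L}$. ∎

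### 4.2 Bounding the rank and the deleted columns

The main algorithm maintains a *dictionary* of vectors returned by Algorithm 1, with span $U$. It also maintains an estimate $\widehat{\mathbf M}$ whose rows lie in $U$, and a set $A$ of *active* columns. At all times, the residual of row $i$ is
$$y_i=(X_i-\widehat{\mathbf M}_i)_{\Omega_i\cap A}.$$

> **Algorithm 2:** $\mathsf{ShrinkError}(\Delta)$
>
> 1. Set $\theta=\frac{u\Delta^2}{10^4r}$ and $\beta=\frac{4\Delta^2}{\eta m}$. Make every row *live*, with charge $w_i=0$.
> 2. Call $\mathsf{FindOrTrim}(\mathbf Y,\theta)$, where $\mathbf Y_i=y_i$ for live rows and $\mathbf Y_i=0$ otherwise. If it returns a vector $v$, add $v$ to the dictionary, do the following for each live row $i$, and repeat Line 2.
>     - Let $t=\langle y_i,v\rangle$, and add $\frac1{100p}\min\{t^2,\theta/h\}$ to $w_i$.
>     - If $\|v_{\Omega_i}\|^2\le100p$, add $\frac t{100p}v$ to $\widehat{\mathbf M}_i$. Otherwise call the row *overloaded*.
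>     - Retire the row if it is overloaded or if $w_i>\beta$.
> 3. Delete from $A$ the columns trimmed by the last call.
> 4. Compute $V=U_A$, and delete from $A$ every column with $\ell_j(V)>u/2$. Repeat until the columns deleted in a round have total leverage at most $r$. Keep the subspace $V$ computed at the start of that final round.
> 5. For each row $i$, add to $\widehat{\mathbf M}_i$ a vector of $U$ which agrees with $\frac1{100p}\mathbf P_Vy_i$ on $A$, unless doing so increases $\|y_i\|$.

Expanding the square shows that an update in Line 2 decreases $\|y_i\|^2$ by at least $t^2/(100p)$. In particular, no residual norm ever increases. The next two lemmas hold for every input.

**Lemma 3.** *Each call to Algorithm 2 adds at most $(\rho-r)/T$ vectors to the dictionary.*

*Proof.* A single charge is at most $\theta/(100ph)=\Delta^2/(10^6r\eta m)\le\beta$, so $w_i\le2\beta$ at all times. Each new vector increases $\sum_iw_i$ by at least $c\theta/(100p)$. The number of new vectors is therefore at most
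$$2n\beta\cdot\frac{100p}{c\theta}=\frac{8\cdot10^6Rr}{c\,\eta\alpha}\le\frac{\rho-r}T.\qquad∎$$

**Lemma 4.** *If the dictionary has at most $\rho$ vectors, Line 4 takes $O(\rho L/r)$ rounds and deletes $O(\rho L/u)$ columns.*

*Proof.* Let $\Lambda\subseteq\mathbb Z^d$ be the lattice generated by the vectors $600d\,v_A$, for $v$ in the dictionary. Let $\Gamma(\Lambda)$ be the Gram determinant of a basis of $\Lambda$. This is a positive integer, taken to be $1$ for the zero lattice. Consider the potential
$$\Psi=\operatorname{rank}\Lambda+\log\Gamma(\Lambda)\ge0.$$
A maximal independent set of generators spans a sublattice of finite index. Hadamard's inequality therefore gives $\Gamma(\Lambda)\le(600d)^{2\rho}$, so $\Psi=O(\rho L)$.

Suppose a round deletes the set $K$. Let $\pi$ be the map on $V$ which zeroes the coordinates in $K$. Its squared singular values are $1-\lambda_a$, where $\lambda_a\in[0,1]$ and $\sum_a\lambda_a=\sum_{j\in K}\ell_j(V)$.

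The new lattice is $\pi\Lambda$, and the rank drops by the number of indices with $\lambda_a=1$. This number is also the rank of $\Lambda_0=\Lambda\cap\ker\pi$, so $\Lambda_0$ spans $\ker\pi$. A basis of $\Lambda_0$ extends to a basis of $\Lambda$, and $\pi$ maps the added vectors to a basis of $\pi\Lambda$. Comparing volumes gives
$$\Gamma(\pi\Lambda)=\frac{\Gamma(\Lambda)}{\Gamma(\Lambda_0)}\prod_{\lambda_a<1}(1-\lambda_a)\le\Gamma(\Lambda)\exp\Big(-\sum_{\lambda_a<1}\lambda_a\Big).$$
Thus $\Psi$ decreases by at least $\sum_{j\in K}\ell_j(V)$. This sum is at least $u|K|/2$, and it exceeds $r$ in every round but the last. ∎

### 4.3 Progress on the honest rows

For $I\subseteq S_0$, we measure the error of the current estimate by
$$\mathcal E(I,A)=\Big(\sum_{i\in I}\big\|(\mathbf M_i-\widehat{\mathbf M}_i)_{\Omega_i\cap A}\big\|^2\Big)^{1/2}.$$

**Proposition 3.** *Suppose Algorithm 2 starts with active set $A_0$, that $\mathcal E(I,A_0)\le\Delta$ for some $I\subseteq S_0$, and that $\nu\le10^{-7}\Delta$. Suppose also that its last call to Algorithm 1 does not fail, and that it ends with at most $\rho-r$ dictionary vectors and active set $A_1$. Then there is $I'\subseteq I$ with $|I\setminus I'|\le7\eta m$ for which the final estimate satisfies*
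$$\mathcal E(I',A_1)\le(1-10^{-5})\Delta.$$

*Proof.* Let $W$ be the sum of the row space of $\mathbf M$ and the final span $U$. Then $\dim W\le\rho$, and $W$ contains each $\mathbf M_i-\widehat{\mathbf M}_i$ throughout the call. For $A\in\{A_0,A_1\}$, let $\boldsymbol\Pi_i^A$ project onto $W_{\Omega_i\cap A}$, and put
$$\Phi(I,A)=\Big(\sum_{i\in I}\big\|\boldsymbol\Pi_i^A(X_i-\widehat{\mathbf M}_i)\big\|^2\Big)^{1/2}.$$
While the active set is $A$, updates move $y_i$ within the range of $\boldsymbol\Pi_i^A$. They therefore change $\|y_i\|^2$ and $\|\boldsymbol\Pi_i^Ay_i\|^2$ by the same amount.

We now discard seven sets of at most $\eta m$ rows from $I$. Discarding rows preserves upper bounds on $\mathcal E$ and $\Phi$.

*The noise.* For both choices of $A$, apply Lemma 2(b) with $V=\{0\}$ and $s=\rho$ to the rows $(\mathbf G_i)_A$, and discard the two exceptional sets. Then $\sum_{i\in I}\|\boldsymbol\Pi_i^A(\mathbf G_i+\mathbf N_i)\|^2\le\nu^2$. Hence, for every estimate occurring in the call and every subset $I''$ of the remaining rows,
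$$|\Phi(I'',A)-\mathcal E(I'',A)|\le\nu\qquad\text{for }A\in\{A_0,A_1\}.\tag{4}$$

*Line 2.* By Proposition 1(a) with $s=1$, each vector overloads at most $1/u$ rows of $S_0$. Discard all overloaded rows, which number at most $\rho/u\le\eta m$. The charge of any other row is at most the decrease in its squared residual norm. So the charges in $I$ sum to at most the initial value of $\Phi(I,A_0)^2$, which is at most $(\Delta+\nu)^2\le4\Delta^2$.

Thus at most $4\Delta^2/\beta=\eta m$ rows of $I$ exceed their budget. Discard these, and also the rows trimmed by the last call.

After Line 2 we still have $\Phi(I,A_0)\le\Delta+\nu$. Deleting columns cannot increase $\mathcal E$, so we may apply (4) once for $A_0$ and once for $A_1$. Just before Line 5, this gives
$$\Phi(I,A_1)\le\Delta+3\nu,\qquad\|\mathbf Y\|_{\rm op}^2\le\theta,\tag{5}$$
where $\mathbf Y$ now has rows $y_i$ for $i\in I$. The second bound holds because $\mathbf Y$ is a submatrix of the matrix left by the last call.

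*Line 4.* The final subspace is $V=U_{A'}$ for some $A'\supseteq A_1$. By the stopping rule, $V\subseteq W_{A'}$ and $A_1$ satisfy (3) with $s=r$. Discard the exceptional rows of Lemma 2 for this choice.

Next, take an orthonormal basis matrix of $V$ and zero its rows outside $A_1$. Discard the exceptional rows of Proposition 1(a) for this matrix. What remains is $I'$.

Restrict $\mathbf Y$ to $I'$ and write $\Phi=\Phi(I',A_1)$. Lemma 2(b) and (5) give
$$\Phi\le\frac{10}{\sqrt p}\|\mathbf Y\mathbf P_V\|_F+22\sqrt{\frac{r\theta}u}\le\frac{10}{\sqrt p}\|\mathbf Y\mathbf P_V\|_F+\frac\Delta4.\tag{6}$$

*Line 5.* For $i\in I'$ we have $\|(\mathbf P_Vy_i)_{\Omega_i\cap A_1}\|^2\le100p\|\mathbf P_Vy_i\|^2$, and so
$$\Big\|y_i-\frac{(\mathbf P_Vy_i)_{\Omega_i\cap A_1}}{100p}\Big\|^2\le\|y_i\|^2-\frac{\|\mathbf P_Vy_i\|^2}{100p}.$$
The update is therefore made, and the new value $\Phi_+$ satisfies $\Phi_+^2\le\Phi^2-\|\mathbf Y\mathbf P_V\|_F^2/(100p)$.

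If $\Phi\le\Delta/2$, then $\Phi_+\le\Delta/2$. Otherwise (6) gives $\|\mathbf Y\mathbf P_V\|_F^2\ge p\Phi^2/400$, so $\Phi_+\le(1-\frac1{80000})\Phi$. In both cases, (4) and (5) yield
$$\mathcal E(I',A_1)\le\Big(1-\frac1{80000}\Big)(\Delta+3\nu)+\nu\le(1-10^{-5})\Delta.\qquad∎$$

## 5 Putting it all together

### 5.1 The full algorithm

> **Algorithm 3:** $\mathsf{RobustCompletion}$
>
> 1. If $pd<\rho$, return $\widehat{\mathbf M}=0$ and $A=\emptyset$.
> 2. Replace by zero every $X_i$ with $\|X_i\|>2B$.
> 3. Start with an empty dictionary, $\widehat{\mathbf M}=0$ and $A=[d]$.
> 4. For $t=0,\dots,T-1$, run $\mathsf{ShrinkError}(\Delta_t)$.
> 5. Return $A$ and $\widehat{\mathbf M}$, the latter as the dictionary together with each row's coefficients.

**Theorem 3.** *Suppose (1) holds, and recall that $k=\frac r{\alpha\gamma}$. Algorithm 3 runs in time $\widetilde O((n_{\rm obs}+pnd)k)$ and returns a matrix of rank $O(L^5k)$. With probability at least $1-\delta$, if Assumption 1 holds, there are $I\subseteq S_0$ and $J\subseteq[d]$ with*
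$$|I|\ge(1-2\gamma)m,\qquad d-|J|=O\Big(\frac{L^{10}k}p\Big),\qquad\big\|(\widehat{\mathbf M}-\mathbf M)_{I,J}\big\|_F\le\epsilon.$$
*When $p=1$, one may take $J=A$.*

*Proof.* If $pd<\rho$, then $J=\emptyset$ satisfies the claim. So assume $pd\ge\rho$. By Lemma 3, the dictionary never has more than $\rho-r$ vectors, which proves the rank bound.

*Correctness guarantee.* Rows of $S_0$ have norm at most $B+\|\mathbf G\|_{\rm op}+\|\mathbf N\|_F\le2B$, so Line 2 leaves them unchanged. All residual norms remain at most $2B$. Every phase has $\Delta_t>\epsilon\sqrt p/10$, and (2) gives $1/p\le r/u\le n$. Hence every call to Algorithm 1 satisfies
$$\frac{\|\mathbf Y\|_{\rm op}^2}\theta\le\frac{4\cdot10^6\,n^3B^2}{\epsilon^2}\le e^L.$$
There are at most $\rho+T\le2n$ calls. By a union bound, with probability at least $1-\delta$ the event of Proposition 1 holds and no call fails.

Initially $\mathcal E(S_0,[d])\le B=\Delta_0$, and (2) gives $\nu\le10^{-7}\Delta_t$ in every phase. Applying Proposition 3 $T$ times yields a set $I$, missing at most $7T\eta m$ rows of $S_0$, with
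$$\mathcal E(I,A)\le\Delta_T\le\frac{\epsilon\sqrt p}{10}.$$
By Proposition 2 and Lemma 4, the number of deleted columns is at most $T(R/u+O(\rho L/u))=O(L^{10}k/p)$. If $p=1$, we are done with $J=A$.

In general, let $W$ be the sum of the row space of $\mathbf M$ and $U$. Apply Lemma 2(a) with $V=\{0\}$ and $s=\rho$. Remove its exceptional rows from $I$ and set $J=A\setminus H$, where $|H|\le4\rho/u$. Then
$$\big\|(\widehat{\mathbf M}-\mathbf M)_{I,J}\big\|_F\le\frac{10}{\sqrt p}\,\mathcal E(I,A)\le\epsilon.$$
In total we removed at most $(7T+1)\eta m\le\gamma m$ rows of $S_0$.

*Complexity guarantee.* Line numbers here refer to Algorithm 2. We store the residuals and the coefficients explicitly. Note that $n+d=O(pnd)$.

All executions of Line 2 together cost $\widetilde O(\rho(n_{\rm obs}+n+d))$.

Each round of Line 4 costs $O(d\rho^2)$ by Gram–Schmidt, which also expresses the orthonormal basis in terms of the dictionary. By Lemma 4 there are $\widetilde O(\frac1{\alpha\gamma})$ rounds in total. Since (1) gives $pn\ge\frac k{\alpha\gamma}$, their cost is $\widetilde O(pndk)$.

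Each execution of Line 5 costs $O(n_{\rm obs}\rho+n\rho^2)$, and $n\rho^2\le pnd\rho$. ∎

### 5.2 Noise with bounded covariance

**Corollary 1.** *Let $\mathbf M$ have rank at most $r$ and $\|\mathbf M\|_F\le B$. Suppose $X_i=(\mathbf M_i+\xi_i)_{\Omega_i}$ for $i\in S$. Assume the $\xi_i$ are independent of each other and of the sampled sets, with $\mathbb E\xi_i\xi_i^\top\preceq\sigma^2\mathbf I$ for a known $\sigma\in(0,B]$. Suppose (1) holds with $L=100\log\frac{2ndB}{\sigma\delta}$. Define*
$$\mathsf e^2=\frac{\sigma^2k(m+d/\gamma)}p,\qquad\text{or}\qquad\mathsf e^2=\frac{\sigma^2k(m+d)}p\quad\text{if each }\xi_i\sim\mathcal N(0,\sigma^2\mathbf I).$$
*With probability at least $1-2\delta$, and with the runtime and set sizes of Theorem 3, we obtain an estimate with the following properties.*

1. *Its squared error on $I\times J$ is $\widetilde O(\mathsf e^2)$.*
2. *If all $|\mathbf M_{ij}|\le a$, then clipping its entries to $[-a,a]$ gives squared error $\widetilde O(\mathsf e^2+a^2km/p)$ on $I\times[d]$.*
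3. *If $p=1$, then copying the observed entries outside $A$ gives squared error $\widetilde O(\mathsf e^2)$ on $I\times[d]$.*

*Proof.* We may assume $pd\ge L$ or $p=1$. Otherwise the zero estimate with $J=\emptyset$ satisfies the claims.

Put $\mathbf G_i=(\xi_i)_{\Omega_i}$ and $\boldsymbol\Sigma_i=\mathbb E\xi_i\xi_i^\top$. Then
$$\mathbb E\,\mathbf G_i\mathbf G_i^\top=p^2\boldsymbol\Sigma_i+p(1-p)\operatorname{diag}(\boldsymbol\Sigma_i)\preceq p\sigma^2\mathbf I.$$
Let $S_0=\{i\in S:\|\mathbf G_i\|^2\le b\}$, where $b=2pd\sigma^2/\gamma$ in general and $b=2pd\sigma^2L$ in the Gaussian case.

Each row is excluded independently with probability at most $\gamma/2$. In general this is Markov's inequality. In the Gaussian case, exclusion requires $|\Omega_i|>2pd$ or some $\xi_{ij}^2>L\sigma^2$, which has probability at most $e^{-L/3}+2de^{-L/2}\le\gamma/2$.

A Chernoff bound now gives $|S_0|\ge(1-\gamma)m$. Fact 3, applied to the truncated rows, gives $\|\mathbf G\|_{\rm op}^2\le6p\sigma^2m+Lb$ on $S_0$. Both hold with probability at least $1-\delta$.

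Take $\mathbf N=0$ and $\epsilon=CL^4\sqrt{k(6p\sigma^2m+Lb)}/p$. Then $\epsilon\ge\sigma$ and $\epsilon^2=\widetilde O(\mathsf e^2)$. If $\epsilon>B$, return the zero estimate with $A=[d]$. Otherwise Theorem 3 applies and proves the first claim.

For the second claim, clipping increases no error, and each column outside $J$ then contributes at most $4a^2m$. For the third, each column outside $A$ contributes at most $\|\mathbf G\|_{\rm op}^2$. ∎

Theorem 1 is the case $\gamma=\frac1{200}$. For mean estimation, Markov's inequality shows that half the rows of $I$ have at most twice the average squared error. A random list of $O(\frac1\alpha\log\frac1\delta)$ rows contains one of them with probability at least $1-\delta$.

## 6 Sampling all flat subspaces at once

We now prove Proposition 1. Let $\Omega=\{(i,j):i\in S,\ j\in\Omega_i\}$. For an integer $b\in[m]$, let $\mathcal F_b$ consist of all matrices $\mathbf F\in\mathbb R^{S\times d}$ of the form $\mathbf F_{ij}=\langle z_i,q_j\rangle$, where the vectors lie in any Euclidean space and
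$$\|z_i\|\le1,\qquad\text{at most }b\text{ of the }z_i\text{ are nonzero},\qquad\|q_j\|\le1,\qquad\sum_j\|q_j\|^2\le b.$$
A *scale* is a number $\lambda=2^{-t}$ for an integer $0\le t\le\lceil\log_2\sqrt d\rceil$. There are $O(L)$ scales.

**Lemma 5.** *For each $b$ and each scale $\lambda$, there is a set $\mathcal N_{b,\lambda}$ of matrices with $\log|\mathcal N_{b,\lambda}|=O(bL^2/\lambda^2)$ such that every $\mathbf F\in\mathcal F_b$ is entrywise within $\lambda/4$ of one of them.*

*Proof.* Approximate each column with $\|q_j\|\le\lambda/4$ by zero. At most $16b/\lambda^2$ columns remain. For these let $t_j=\lceil C_2L\|q_j\|^2/\lambda^2\rceil$, where $C_2$ is a large constant. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and set
$$\mathbf F'_{ij}=\frac1{t_j}\sum_{a\le t_j}\langle g_a,z_i\rangle\langle g_a,q_j\rangle.$$
The summands have mean $\mathbf F_{ij}$ and subexponential norm $O(\|q_j\|)$. Since $\lambda\le4\|q_j\|$, Bernstein's inequality gives $|\mathbf F'_{ij}-\mathbf F_{ij}|\le\lambda/8$ except with probability $e^{-L}$.

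By a union bound, some outcome satisfies all these inequalities and has all the inner products used bounded by $O(L)$. Round these inner products to a fixed grid of spacing $\Theta(\lambda/L)$, fine enough that each product changes by at most $\lambda/8$.

The resulting matrix is determined by its nonzero rows and columns, the integers $t_j$, and the rounded numbers. There are at most $b\max_jt_j+\sum_jt_j=O(bL/\lambda^2)$ rounded numbers. Every index and every number takes $O(L)$ bits. Let $\mathcal N_{b,\lambda}$ consist of all matrices with such a description. ∎

*Proof of Proposition 1.* For a fixed set $E$ of entries, we have $\mathbb Ee^{|E\cap\Omega|}\le e^{2p|E|}$ and $\mathbb Ee^{-|E\cap\Omega|}\le e^{-p|E|/2}$. So except with probability $2e^{-\tau}$,
$$\tfrac12p|E|-\tau\le|E\cap\Omega|\le2p|E|+\tau.\tag{7}$$
Apply this to $E=\{(i,j):|\widetilde{\mathbf F}_{ij}|\ge3\lambda/4\}$ for every $b$, every scale $\lambda$ and every $\widetilde{\mathbf F}\in\mathcal N_{b,\lambda}$, with $\tau=\log|\mathcal N_{b,\lambda}|+L$. The total failure probability is at most $\delta/2$.

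Fix $\mathbf F\in\mathcal F_b$. At scale $\lambda$, the set $E$ defined by its approximation satisfies
$$\{|\mathbf F_{ij}|\ge\lambda\}\subseteq E\subseteq\{|\mathbf F_{ij}|\ge\lambda/2\}.$$
For $|x|\le1$, summing over scales gives
$$x^2\le\frac1d+4\sum_\lambda\lambda^2\,\mathbb 1[|x|\ge\lambda],\qquad\sum_\lambda\lambda^2\,\mathbb 1[|x|\ge\lambda/2]\le\frac{16}3x^2.$$
Sum these inequalities over the at most $bd$ nonzero entries of $\mathbf F$, and use (7) at each scale. The additive terms total $O(bL^3)$, which is at most $Rb/2$ for large $C_1$. Writing $\mathbf F_\Omega$ for the restriction to $\Omega$, we obtain
$$\|\mathbf F_\Omega\|_F^2\le43p\|\mathbf F\|_F^2+\frac{Rb}2,\qquad p\|\mathbf F\|_F^2\le43\|\mathbf F_\Omega\|_F^2+\frac{Rb}2.\tag{8}$$

Now suppose (a) or (b) fails for some $\mathbf Q$. Choose $b=\lfloor s/u\rfloor+1$ violating rows with unit witnesses $z_i$, and put $z_i=0$ for the other rows. Let $q_j=\mathbf Q_j/\sqrt u$. The resulting matrix $\mathbf F$ lies in $\mathcal F_b$. It has $p\|\mathbf F\|_F^2\le pb/u=Rb$, with equality in case (b).

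In case (a), $\|\mathbf F_\Omega\|_F^2>100Rb$, which contradicts the first inequality of (8). In case (b), $\|\mathbf F_\Omega\|_F^2<Rb/100$, which contradicts the second. ∎

## 7 Lower bound

The adversary arranges for each hard row to belong to two equally plausible honest sets. Overlapping planted sets were used similarly for semi-random planted clique by Steinhardt [Ste17].

**Theorem 4.** *Let $\alpha\le\frac12$, $\gamma\le\frac1{200}$, $k=\frac r{\alpha\gamma}$ and $\gamma m\ge k$. Suppose honest entries have independent $\mathcal N(0,\sigma^2)$ noise. In each case below, for every estimator there are a set $S$, a nonzero matrix $\mathbf M$ of rank at most $r$ fixed before sampling, and an adversary with the following property. With probability at least $\frac17$, the stated bound holds for all $I\subseteq S$ with $|I|\ge(1-2\gamma)m$ and all $J$ with $|J|\ge\frac{15}{16}d$.*

*(a) If $\sigma=0$ and $p\le10^{-5}\frac k{\gamma m}$, then $\|(\widehat{\mathbf M}-\mathbf M)_{I,J}\|_F^2\ge\frac1{32}\|\mathbf M\|_F^2$.*

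*(b) If $\sigma>0$, then for every $p\in(0,1]$, $\|(\widehat{\mathbf M}-\mathbf M)_{I,J}\|_F^2\ge10^{-5}\sigma^2kd/p$.*

*Proof.* Set $g=\lfloor\frac1{200\alpha\gamma}\rfloor$, $s=\lceil\frac{64\gamma m}{rg}\rceil$ and $m'=rgs$. The hypotheses give
$$\frac k{400}\le rg\le\frac k{200},\qquad64\gamma m\le m'\le65\gamma m\le m,\qquad gm'+m\le n.$$
Form $r$ grids, each consisting of $g\times g$ *cells* of $s$ rows. Add $m-m'$ honestly sampled rows whose true value is zero. Leave all other rows empty.

For $\lambda>0$, let $P_\pm$ be the law of the data of one cell in one column when the true value is $\pm\lambda$. That is, each of the $s$ entries is independently missing with probability $1-p$, and is otherwise drawn from $\mathcal N(\pm\lambda,\sigma^2)$.

We choose $\lambda$ so that $P_+$ and $P_-$ have total variation distance at most $\frac12$. In case (a) take $\lambda=1$. The distance is then at most the probability of seeing any entry, which is at most $ps\le\frac12$. In case (b) take $\lambda=\sigma/(2\sqrt{ps})$. The KL divergence is $2ps\lambda^2/\sigma^2=\frac12$, and Pinsker's inequality applies. In both cases there are distributions $Q_0,Q_+,Q_-$ with
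$$P_\pm=\tfrac12Q_0+\tfrac12Q_\pm.$$

Independently for each grid and each matrix column, draw uniform signs $\chi_1,\dots,\chi_g$ and $\psi_1,\dots,\psi_g$. Fill the cells independently: cell $(a,b)$ is drawn from $Q_{\chi_a}$ if $\chi_a=\psi_b$, and from $Q_0$ otherwise. Given $\chi_a$, the cells $(a,1),\dots,(a,g)$ are independent with law $P_{\chi_a}$. The same holds for the cells $(1,b),\dots,(g,b)$ given $\psi_b$.

The data thus has $2g$ explanations. For any $a$, the honest set may consist of the zero rows and the cells $(a,\cdot)$ of all grids, with true values $\lambda\chi_a$. For any $b$, it may instead use the cells $(\cdot,b)$, with true values $\lambda\psi_b$. Each explanation has $m$ rows, rank at most $r$, and $\|\mathbf M\|_F^2=\lambda^2m'd$. Given its matrix, its honest observations have exactly the required law. An adversary realizes the explanation by drawing the other rows from their conditional distribution.

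Call an estimated entry *wrong* if its error is at least $\lambda$. Every grid entry belongs to two explanations. With probability $\frac12$ they assign it opposite values, and then it is wrong in at least one of them.

Averaging over explanations and their matrices, some fixed $S$ and $\mathbf M$ have at least $m'd/4$ wrong entries in expectation among the $m'd$ honest grid entries. So with probability at least $\frac17$, at least $m'd/8$ of them are wrong.

Removing $2\gamma m\le m'/32$ rows and $d/16$ columns leaves at least $m'd/32$ wrong entries. The squared error is therefore at least $\lambda^2m'd/32=\|\mathbf M\|_F^2/32$, which proves (a). In case (b), this quantity equals $\sigma^2rgd/(128p)\ge10^{-5}\sigma^2kd/p$. ∎
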